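# RIGHT OUTLIERS OF GAUSSIAN COVARIANCE MATRICES WITH ARBITRARY GATES AND THE $d/\log d$ SELECTION THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weighted covariance matrices of Gaussian or Gaussian-mixture samples in $\mathbb R^d$, where the weight is a bounded nonnegative function of the whole sample, with no smoothness or low-dimensional structure. The weight is nonzero with probability $e^{-K}$, and the expected number of active samples is asymptotic to $cd$. We assume that the law of the active weights converges, and that the upper bound on the weights lies in the support of the limit. If $K=o(d/\log d)$, we prove that a deterministic $d\times d$ determinant locates all right outliers, uniformly in their number and size. This range is optimal. For zero–one gates with $K\sim\kappa d/\log d$ and a given bound on the conditional second moment, we find the exact worst-case top eigenvalue. In particular, a gate that leaves the second moment equal to the identity can create a right outlier if and only if
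$$\kappa>\tfrac c2\big[(1+c^{-1/2})\log(1+c^{-1/2})-c^{-1/2}\big].$$
For $n\sim\phi d$ centred samples we determine the largest number of right outliers that such a weight can create; it is asymptotic to $\phi$ as $\phi\to\infty$. The main tool is an operator-norm form of Talagrand's transport inequality outside a subspace of controlled dimension.

*Mathematics Subject Classification (2020).* Primary 60B20; Secondary 60E15, 62H25.

*Keywords.* Weighted sample covariance matrices; spectral outliers; selection; transport inequalities; matrix Chernoff bound.

## 1. Introduction

In a self-coupled covariance matrix, each sample carries a weight computed from that sample. When the weight reads only $q$ fixed coordinates, the outliers are the roots of a $q\times q$ determinant. This was proved by Kovačević, Zhang and Mondelli [10] for multi-index models and by Ben Arous, Gheissari, Huang and Jagannath [3] for Gaussian mixtures. Petkov [15] extended the mixture theory to gates that vanish with positive probability. He discards the inactive samples and observes that each survivor consists of a non-Gaussian low-dimensional *mark* and an independent Gaussian block.

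After the inactive samples are discarded, their number no longer matters, so a gate may be very selective. This suggests a question. Suppose that the gate is arbitrary and we know only that it keeps a fraction $e^{-K}$ of the samples. *How large can $K$ be before the outliers stop being determined by second moments?* Equivalently, we draw about $cd$ points from a Gaussian law conditioned on an arbitrary event of probability $e^{-K}$.

Under the assumptions of Section 2, the answer for right outliers is $d/\log d$. Below this scale the determinant equation holds with $q=d$ (Theorem 2.1). At this scale it can fail, and for zero–one gates we compute the worst case exactly (Theorem 2.2). When the total sample size is proportional to $d$, the bound "at most $q$ right outliers" of [15] has a replacement that depends only on $n/d$ and the number of classes, and is sharp for centred data (Theorem 2.3).

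The closest result on general weights is due to Péché [14]. She obtains the bulk law for arbitrary weights bounded above and below. She locates the outliers when the weight is a radial function of a fixed number $q$ of coordinates, and shows that $q<2n/d$ is then necessary. The upper bound in Theorem 2.3 refines her Cauchy–Schwarz argument. The matching choice of weight is in the spirit of optimal preprocessing for spectral estimators [13].

For unweighted samples with dependent coordinates, Wang, Wu and Fan [22] locate finitely many bounded spikes, and Fan, Ma, Paquette and Wang [7] prove local laws. This theory needs quadratic forms to concentrate up to factors $d^{o(1)}$. It suits zero–one gates with $K\le d^{o(1)}$, and we claim no novelty for bounded spikes in that range. Chafaï and Tikhomirov [4] rule out right outliers for isotropic vectors under tail conditions on all projections. Neither hypothesis holds throughout our range: the gates of Section 7 have marginals that are not even uniformly square integrable. Outliers caused by selection in Gaussian bandits are studied in [11].

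The proof has three ingredients.

First, Theorem 2.4 shows that the mark-plus-Gaussian structure of [15] holds approximately for every gate in our range. We choose a subspace by an entropy increment argument, similar to the fixing of coordinates in [8]. We then use the triangular coupling of Talagrand [19], with an exponential estimate going back to Maurey [12], and apply convex duality.

Second, we split the mark into a subgaussian part and a part of squared length at most about $2K$. The splitting uses a noisy Gaussian observation, as in [5, 6].

Third, the matrix Chernoff inequality [20] controls the second part. Its constant turns out to be exact here, by a version of the coupon-collector example for Rudelson's theorem [16].

*Scope.* The gate is deterministic and is applied to each sample separately. We treat first-order locations of eigenvalues to the right of the bulk. We do not treat eigenvectors, fluctuations, left outliers or signed weights. The constant at the critical scale is obtained only for zero–one gates.

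## 2. Model and main theorems

Fix $k\in\mathbb N$ and $c,M>0$. For each $d$, let $\mu_1,\dots,\mu_k\in\mathbb R^d$ have norms bounded uniformly in $d$, and let $h_1,\dots,h_k:\mathbb R^d\to[0,M]$ be measurable. A sample consists of a class $b\in[k]$ and an independent vector $Z$ with the standard Gaussian law $\gamma_d$. Put
$$Y=\mu_b+Z,\qquad T=h_b(Y),\qquad \pi=\mathbb P\{T>0\},\qquad K=\log(1/\pi).$$
The data are *centred* if all $\mu_b$ vanish. Write $\mathbb P_+$ and $\mathbb E_+$ for conditioning on $T>0$. From $n$ independent samples form
$$M_d=\frac1{n\pi}\sum_{i=1}^nT_iY_iY_i^{\mathsf T}. \tag{2.1}$$
The matrix of [15], with unit noise variance, is $\pi M_d$. We assume throughout:

**(A1)** $n\pi/d\to c$.

**(A2)** The law of $T$ under $\mathbb P_+$ converges weakly to a law $\rho$ with $M\in\operatorname{supp}\rho$.

The last condition excludes outliers caused by a few unusually large weights. Eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order, and are set to zero beyond the size of the matrix.

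Let $\nu$ be the probability measure whose Stieltjes transform $s(z)=\int(x-z)^{-1}\nu(dx)$ solves
$$z=\mathsf z(s(z)),\qquad \mathsf z(y)=-\frac1y+\int\frac{ct}{c+yt}\,\rho(dt),$$
and put $\lambda_+=\sup\operatorname{supp}\nu$. By [18, Theorems 4.1–4.2], a point $z>0$ lies outside $\operatorname{supp}\nu$ exactly when $z=\mathsf z(y)$ for a real $y\ne0$ with $-c/y\notin\operatorname{supp}\rho$ and $\mathsf z'(y)>0$. In that case $y=s(z)$.

For $z>\lambda_+$, the function $s$ is negative and increases to $0$, so $c+s(z)M>0$ by continuity. Define
$$g_z(t)=\frac{ct}{c+s(z)t},\qquad F_d(z)=\mathbb E_+\big[g_z(T)\,YY^{\mathsf T}\big]\in\mathbb R^{d\times d}. \tag{2.2}$$
Then $g_z(t)\ge t$ on $[0,M]$, $g_z$ is nonincreasing in $z$, and
$$\int g_z\,d\rho=z+\frac1{s(z)},\qquad s(z)^2\int g_z^2\,d\rho<c. \tag{2.3}$$
The *effective outliers* are
$$z_j=\sup\big(\{\lambda_+\}\cup\{z>\lambda_+:\lambda_j(F_d(z))>z\}\big),\qquad 1\le j\le d.$$
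Those exceeding $\lambda_+$ are the roots of $\det(zI_d-F_d(z))$ in $(\lambda_+,\infty)$, each repeated according to the dimension of the kernel.

**Theorem 2.1** (Effective equation for arbitrary gates)**.** *Assume* (A1), (A2) *and $K=o(d/\log d)$. Then the empirical spectral distribution of $M_d$ converges weakly to $\nu$ in probability, and*
$$\max_{1\le j\le d}\left|\frac{\lambda_j(M_d)\vee\lambda_+}{z_j}-1\right|\xrightarrow{\ \mathbb P\ }0 .$$

A *pure gate* takes only the values $0$ and $M=1$. Put $\Sigma=\mathbb E_+YY^{\mathsf T}$. For a pure gate $\lambda_+=(1+c^{-1/2})^2$, and solving (2.3) gives $z_j=\psi(\lambda_j(\Sigma))$. Here $\psi$ is the spiked-covariance map [2]:
$$\psi(x)=x\Big(1+\frac1{c(x-1)}\Big)\quad\text{for }x>1+c^{-1/2},\qquad\psi(x)=\lambda_+\quad\text{otherwise}.$$
Indeed, $z\mapsto z/g_z(1)$ is the inverse of $\psi:(1+c^{-1/2},\infty)\to(\lambda_+,\infty)$. Set
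$$J_a(x)=x\log(x/a)-x+a .$$

**Theorem 2.2** (The critical scale)**.** *Assume* (A1)*. Fix $\kappa>0$ and $a\ge1$, and let $\ell>a$ solve $J_a(\ell)=2\kappa/c$.*

(1) *Every sequence of pure gates with $K\le(\kappa+o(1))d/\log d$ and $\|\Sigma\|\le a+o(1)$ satisfies $\lambda_1(M_d)\le\psi(\ell)+o_{\mathbb P}(1)$.*

(2) *For centred data there are pure gates with $K=(\kappa+o(1))d/\log d$ and $\Sigma=aI_r\oplus I_{d-r}$, where $1\le r=o(d)$, such that $\lambda_1(M_d)\to\psi(\ell)$ in probability.*

The effective equation predicts $\psi(a)$ for the gates in (2). Taking $a\ge1+c^{-1/2}$ shows that Theorem 2.1 fails for every $\kappa>0$. Taking $a=1$ shows that a pure gate with $\Sigma=I$ can create a right outlier if and only if
$$\kappa>\kappa_c=\frac c2\,J_1(1+c^{-1/2}). \tag{2.4}$$
For example, $\kappa_c=\log2-\frac12$ when $c=1$.

For $q\ge1$ let $v_q=\mathbb E(\chi_q^2-q)_+^2$. Put $q_*(\phi)=\max\{q\ge1:q^2<\phi v_q\}$, with $\max\emptyset=0$.

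**Theorem 2.3** (Number of outliers)**.** *Assume* (A1), (A2) *and $n/d\to\phi\in(0,\infty)$. Suppose that the means span at most $k_0$ dimensions. Then*
$$\lambda_{q_*(\phi)+k_0+1}(M_d)\le\lambda_++o_{\mathbb P}(1).$$
*Conversely, for centred data and every $\phi$ with $q_*(\phi)\ge1$, there are a weight satisfying* (A1)–(A2) *for some $c,M$, and an $\epsilon>0$, such that $\lambda_{q_*(\phi)}(M_d)>\lambda_++\epsilon$ with probability tending to one.*

Since $v_q<2q$ and $v_q/q\to1$, we have $q_*(\phi)<2\phi$, and $q_*(\phi)\sim\phi$ as $\phi\to\infty$. Moreover, $q_*(\phi)=0$ exactly when $\phi\le1/v_1\approx0.624$.

All three results rest on the following coupling. We write $Z_E$ for the orthogonal projection of $Z$ onto a subspace $E$.

**Theorem 2.4** (Operator-norm transport outside a small subspace)**.** *Let $\Xi$ be finite. Let $(\xi,Z)\in\Xi\times\mathbb R^d$ have density at most $e^{K_*}$ with respect to the product of the uniform law and $\gamma_d$. Let $E_0$ be a subspace and $\delta>0$. Then there is a subspace $E\supset E_0$ with*
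$$\dim E\le\dim E_0+K_*/\delta$$
*and, on an enlarged probability space, a decomposition $Z=Z_E+W+V$. Here $W$ is standard Gaussian in $E^\perp$ and independent of $(\xi,Z_E)$, and*
$$\mathbb EVV^{\mathsf T}\preceq3\delta I,\qquad \mathbb P\{\|V\|^2>4K_*+12t\}\le2e^{-t}\quad(t>0). \tag{2.5}$$
*Consequently, for $N$ independent copies of $V$ and $\epsilon>3\delta$,*
$$\mathbb P\Big\{\Big\|\frac1N\sum_iV_iV_i^{\mathsf T}\Big\|\ge\epsilon\Big\}\le\frac{2N}{d^2}+d\exp\Big(-\frac{NJ_{3\delta}(\epsilon)}{4K_*+24\log d}\Big). \tag{2.6}$$

Section 3 proves Theorem 2.4, and Sections 4–6 deduce Theorem 2.1. Sections 7 and 8 prove Theorems 2.2 and 2.3.

We use the matrix Chernoff inequality [20, Theorem 1.1] in the following form. Let $\bar X$ be the average of $N$ independent copies of a random matrix $0\preceq X\preceq RI$ of size at most $d$. Then
$$\begin{aligned}\mathbb P\{\lambda_{\max}(\bar X)\ge x\}&\le d\,e^{-NJ_a(x)/R}&&\text{if }\mathbb EX\preceq aI,\ x>a,\\ \mathbb P\{\lambda_{\min}(\bar X)\le x\}&\le d\,e^{-NJ_a(x)/R}&&\text{if }\mathbb EX\succeq aI,\ 0<x<a.\end{aligned}\tag{2.7}$$

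## 3. Coupling outside a small subspace

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Lemma 3.1** (One coordinate)**.** *Let $X$ have density $p$ with respect to $\gamma_1$ and distribution function $\Psi$. Put $R=\Phi^{-1}\circ\Psi$. Then $R(X)$ is standard normal, and*
$$\mathbb E(X-R(X))^2\le2\,\mathbb E\log p(X),\qquad\mathbb E\big[p(X)^{-1/2}e^{(X-R(X))^2/8}\big]\le1 .$$

*Proof.* Since $\Psi$ is continuous, $R(X)$ is standard normal. The first bound is Talagrand's inequality for the monotone coupling [19].

On the interval $\{0<\Psi<1\}$, the map $R$ is locally absolutely continuous and $\varphi(R)R'=p\varphi$ almost everywhere. Also $\sqrt{\varphi(x)\varphi(y)}\,e^{(x-y)^2/8}=\varphi(\frac{x+y}2)$. The second expectation therefore equals the following integral over that interval:
$$\int\varphi\Big(\frac{x+R}2\Big)\sqrt{R'}\,dx\le\int\varphi\Big(\frac{x+R}2\Big)\frac{1+R'}2\,dx\le1.\qquad\square$$

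*Proof of Theorem 2.4.* For a subspace $E$, let $f_E$ be the density of $(\xi,Z_E)$ with respect to the product of the uniform law and the standard Gaussian law on $E$. Write $f=f_{\mathbb R^d}$. Then $f_E\le e^{K_*}$, and the relative entropy
$$\operatorname{Ent}(E)=\mathbb E\log f_E(\xi,Z_E)$$
lies in $[0,K_*]$.

*Step 1: the subspace.* Start from $E=E_0$. As long as some $E'\supsetneq E$ has $\operatorname{Ent}(E')-\operatorname{Ent}(E)>\delta(\dim E'-\dim E)$, replace $E$ by $E'$. The process stops with $\delta(\dim E-\dim E_0)\le K_*$ and
$$\operatorname{Ent}(E')-\operatorname{Ent}(E)\le\delta(\dim E'-\dim E)\qquad\text{for all }E'\supset E. \tag{3.1}$$
If $E=\mathbb R^d$ there is nothing more to prove. Otherwise, call a coupling *admissible* if $W$ is standard Gaussian in $E^\perp$, is independent of $(\xi,Z_E)$, and $V=Z_{E^\perp}-W$ satisfies the tail bound in (2.5).

*Step 2: one quadratic cost.* Let $Q\succeq0$ act on $E^\perp$, with orthonormal eigenvectors $e_1,\dots,e_r$ and eigenvalues $\theta_1\ge\dots\ge\theta_r\ge\theta_{r+1}:=0$. Put $E_{(j)}=E\oplus\operatorname{span}(e_1,\dots,e_j)$.

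Define $\langle W,e_j\rangle$ by applying Lemma 3.1 to the conditional law of $\langle Z,e_j\rangle$ given $(\xi,Z_{E_{(j-1)}})$. This law has density $f_{E_{(j)}}/f_{E_{(j-1)}}$. Each new coordinate of $W$ is standard normal and independent of the conditioning variables, which determine the earlier coordinates. Hence $W$ is standard Gaussian and independent of $(\xi,Z_E)$.

Iterating the second inequality of Lemma 3.1 gives
$$\mathbb E\big[(f_E/f)^{1/2}e^{\|V\|^2/8}\big]\le1 .$$
We have $\mathbb P\{f_E<e^{-t}\}\le e^{-t}$. If $f_E\ge e^{-t}$ and $\|V\|^2>4K_*+12t$, the variable inside the expectation exceeds $e^t$. By Markov's inequality, the coupling is admissible.

The first inequality of Lemma 3.1 and (3.1) give
$$\sum_{i\le j}\mathbb E\langle V,e_i\rangle^2\le2\big(\operatorname{Ent}(E_{(j)})-\operatorname{Ent}(E)\big)\le2\delta j .$$
Summation by parts yields
$$\mathbb EV^{\mathsf T}QV\le2\delta\sum_j j(\theta_j-\theta_{j+1})=2\delta\operatorname{tr}Q. \tag{3.2}$$

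*Step 3: all costs at once.* Let $\mathcal S$ be the set of matrices $\mathbb EVV^{\mathsf T}$ on $E^\perp$ arising from admissible couplings. It is nonempty. It is convex, because an independent random choice between two admissible couplings is admissible.

Suppose that $\mathcal S$ misses the open convex set $\{S':S'\prec3\delta I\}$. Then some symmetric $Q\ne0$ satisfies $\operatorname{tr}QS\ge\operatorname{tr}QS'$ for all $S\in\mathcal S$ and all $S'\prec3\delta I$. The right side is bounded above only if $Q\succeq0$, and its supremum is then $3\delta\operatorname{tr}Q$. This contradicts (3.2), and (2.5) follows.

Finally, with probability at least $1-2N/d^2$, all $N$ copies satisfy $\|V_i\|^2\le R:=4K_*+24\log d$. Applying (2.7) to $VV^{\mathsf T}\mathbf 1\{\|V\|^2\le R\}$ gives (2.6). $\square$

## 4. Reduction of the active columns

In Sections 4–7 we assume $K\le(\kappa+o(1))d/\log d$ for a fixed $\kappa\ge0$. Theorem 2.1 is the case $\kappa=0$.

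For nonnegative quantities indexed by $j$, and possibly by $z$, write $x\simeq y$ if $(1+x)/(1+y)\to1$ in probability, uniformly in the indices. This holds whenever $\sqrt x-\sqrt y\to0$ uniformly.

The number $N$ of active samples is binomial, so $N/(n\pi)\to1$ in probability. Given $N$, these samples are independent with law $\mathbb P_+$. As in [15, Lemma 8.1], it suffices to treat every deterministic sequence $N$ with $N/d\to c$, and to replace $n\pi$ by $N$ in (2.1). From here through Section 7, all samples have law $\mathbb P_+$.

Gaussian concentration and the bound $1/\pi$ on the density give $\mathbb P_+\{\|Z\|>\sqrt d+\sqrt{2(K+t)}\}\le e^{-t}$. Hence
$$\mathbb E_+\|Y\|^4=O(d^2). \tag{4.1}$$

Round $T$ down to a multiple $\bar T$ of $M/d^2$, and put $\xi=(b,\bar T)$. By (4.1), this rounding changes $M_d$ by $O_{\mathbb P}(1/d)$ in norm. The pair $(\xi,Z)$ satisfies the hypothesis of Theorem 2.4 with
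$$K_*=K+\log\big(k(d^2+1)\big).$$

Let $E_0$ be any subspace that contains the means and has dimension $O(d/\log d)$. Put $\sigma=\log\log d$ and apply Theorem 2.4 with $\delta=1/\sigma$. For a suitable constant $C$,
$$\dim E\le m:=\lceil C\sigma d/\log d\rceil .$$
Note that $\sigma^pm/N\to0$ for every fixed $p$, and that $m/\sigma^2=o(d/\log d)$.

Write $U=\mu_b+Z_E$ for the mark. Then $Y=Y^\circ+V$ with $Y^\circ=U+W$. Define
$$M_d^\circ=\frac1N\sum_i\bar T_iY_i^\circ Y_i^{\circ\mathsf T}.$$
For each fixed $\epsilon>0$ we have $J_{3\delta}(\epsilon)\to\infty$, while $N/(K_*+\log d)$ is at least a constant multiple of $\log d$. So (2.6) gives $\|N^{-1}\sum V_iV_i^{\mathsf T}\|\to0$ in probability. Weyl's inequality for singular values then gives
$$\lambda_j(M_d)\simeq\lambda_j(M_d^\circ). \tag{4.2}$$

## 5. The empirical second moment of the marks

The mark has dimension $o(N)$, but it can have heavy tails. We first isolate the part responsible for them. Subgaussian norms, Bernstein's inequality and nets are used as in [21].

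**Lemma 5.1** (Splitting the mark)**.** *On an enlarged space there is a $\sigma$-field $\mathcal G\supset\sigma(\xi)$ such that $A=\mathbb E_+[U\mid\mathcal G]$ and $B=U-A$ satisfy*
$$\sup_{\|v\|=1}\|\langle B,v\rangle\|_{\psi_2}\le C\sigma,\qquad\mathbb P_+\{\|A\|^2>R_d\}\le2d^{-6},$$
*where $R_d=(2\kappa+o(1))d/\log d$ is deterministic.*

*Proof.* Let $\zeta$ be an independent standard Gaussian vector in $E$. Put $\tilde Z=Z_E+\sigma\zeta$, and let $\mathcal G$ be generated by $(\xi,\tilde Z)$. Then
$$B=\sigma\big(\mathbb E_+[\zeta\mid\mathcal G]-\zeta\big),$$
and the first bound follows from Jensen's inequality.

Let $\mathbb P_0$ be the law under which $\xi$ is uniform, $Z_E$ and $\zeta$ are standard Gaussian, and the three are independent. On these variables, $d\mathbb P_+/d\mathbb P_0=f_E\le e^{K_*}$. Put $\tilde f=\mathbb E_0[f_E\mid\mathcal G]$. Under $\mathbb P_+$, the conditional law of $Z_E$ given $\mathcal G$ has density at most $e^{K_*}/\tilde f$ with respect to
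$$N\Big(\frac{\tilde Z}{1+\sigma^2},\ \frac{\sigma^2}{1+\sigma^2}I_E\Big).$$

A density bounded by $e^L$ moves the mean of a Gaussian law with covariance at most $I$ by at most $\sqrt{2L}$. Indeed, Jensen's inequality bounds $\theta$ times the displacement by $L+\theta^2/2$, for every $\theta>0$. Therefore
$$\|A-\mu_b\|\le\frac{\|\tilde Z\|}{1+\sigma^2}+\sqrt{2(K_*-\log\tilde f)} .$$

Take $t=6\log d$. The event $\tilde f<e^{-t}$ has $\mathbb P_+$-probability at most $e^{-t}$. By Gaussian concentration under $\mathbb P_0$, so does the event
$$\|\tilde Z\|>\sqrt{1+\sigma^2}\big(\sqrt m+\sqrt{2(K_*+t)}\big).$$
Outside these two events,
$$\|A\|\le\max_b\|\mu_b\|+(1+\sigma^{-1})\sqrt{2(K_*+t)}+\sqrt m/\sigma .$$
The square of the right side is at most $(2\kappa+o(1))d/\log d$. $\square$

**Proposition 5.2.** *Let $w=w_d(\xi)$ be nonnegative and bounded uniformly in $d$. Put $\Sigma_w=\mathbb E_+[wUU^{\mathsf T}]$ and $\widehat\Sigma_w=N^{-1}\sum_iw_iU_iU_i^{\mathsf T}$, as operators on $E$.*

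(i) *If $\kappa=0$, then $\lambda_j(\widehat\Sigma_w)\simeq\lambda_j(\Sigma_w)$.*

(ii) *If $\kappa>0$, $w=1$ and $\|\Sigma_1\|\le a+o(1)$, then $\|\widehat\Sigma_1\|\le\ell+o_{\mathbb P}(1)$, with $\ell$ as in Theorem 2.2.*

*Proof.* Let $\Gamma=(I+\Sigma_w)^{-1/2}$ in case (i), and $\Gamma=I$ in case (ii). Put $\alpha=\sqrt w\,\Gamma A$ and $\beta=\sqrt w\,\Gamma B$. Then $\alpha$ is $\mathcal G$-measurable, $\mathbb E_+[\beta\mid\mathcal G]=0$, and
$$\mathbb E_+\alpha\alpha^{\mathsf T}+\mathbb E_+\beta\beta^{\mathsf T}=\Gamma\Sigma_w\Gamma .$$
The right side has bounded norm.

*Step 1: the heavy part.* Set
$$X=\alpha\alpha^{\mathsf T}\mathbf 1\{\|A\|^2\le R_d\}+\mathbb E_+\beta\beta^{\mathsf T}.$$
With probability tending to one, the indicator equals one for all $N$ samples. By (4.1), Lemma 5.1 and the Cauchy–Schwarz inequality, $\|\mathbb E_+X-\Gamma\Sigma_w\Gamma\|\to0$.

In case (i), $X+\Gamma^2$ has mean $I+o(1)$ and norm $o(d/\log d)$. The two bounds in (2.7) give $\|\bar X+\Gamma^2-I\|\to0$ in probability.

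In case (ii), $\|X\|\le(2\kappa+o(1))d/\log d$. So for each $x>\ell$,
$$\mathbb P\{\|\bar X\|\ge x\}\le d^{\,1-cJ_a(x)/(2\kappa)+o(1)}\to0 .$$

In both cases there is a constant $C_1$ such that $\|N^{-1}\sum\alpha_i\alpha_i^{\mathsf T}\|\le C_1$ with probability tending to one. It remains to prove that $\|\Gamma\widehat\Sigma_w\Gamma-\bar X\|\to0$ in probability.

*Step 2: the subgaussian part.* Take a $1/4$-net of the unit sphere of $E$ with at most $9^m$ points. Bernstein's inequality and a union bound give, with probability $1-O(e^{-m})$,
$$\Big\|\frac1N\sum_i\beta_i\beta_i^{\mathsf T}-\mathbb E_+\beta\beta^{\mathsf T}\Big\|\le C\sigma^2\sqrt{m/N}\to0 .$$

*Step 3: the cross term.* For $u,v$ in the net, put $x_i=\langle\alpha_i,u\rangle$ and $y_i=\langle\beta_i,v\rangle$. Let $L=\sigma^5$. The variables $x_iy_i\mathbf 1\{|x_i|\le L\}$ are independent and centred, with subgaussian norm at most $CL\sigma$. The variables $y_i^2\mathbf 1\{y_i^2>L\}$ have mean at most $C\sigma^4/L$ and subexponential norm at most $C\sigma^2$. Hence, with probability $1-O(e^{-m})$, all pairs $u,v$ satisfy
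$$\Big|\frac1N\sum_{|x_i|\le L}x_iy_i\Big|\le CL\sigma\sqrt{\frac mN},\qquad\frac1N\sum_{y_i^2>L}y_i^2\le\frac C\sigma+C\sigma^2\sqrt{\frac mN}.$$

By Step 1, at most $C_1N/L^2$ indices have $|x_i|>L$. The Cauchy–Schwarz inequality gives
$$\Big|\frac1N\sum_{|x_i|>L}x_iy_i\Big|^2\le C_1\cdot\frac1N\sum_{|x_i|>L}y_i^2\le C_1\Big(\frac{C_1}L+\frac C\sigma+C\sigma^2\sqrt{\frac mN}\Big).$$
All these bounds tend to zero. Thus $\|N^{-1}\sum\alpha_i\beta_i^{\mathsf T}\|\to0$ in probability.

This proves (ii). In case (i) we have shown that $\|\Gamma(I+\widehat\Sigma_w)\Gamma-I\|\to0$, and the min–max principle finishes the proof. $\square$

## 6. The Gaussian block and the effective equation

Let $\mathcal W$ be the $(d-\dim E)\times N$ matrix with columns $W_i$. Put
$$D=\operatorname{diag}(\bar T_i),\qquad H=N^{-1}D^{1/2}\mathcal W^{\mathsf T}\mathcal WD^{1/2}.$$
The matrix $\mathcal W$ is independent of all the pairs $(\xi_i,U_i)$, and the empirical law of the $\bar T_i$ converges to $\rho$ in probability. By conditioning and passing to subsequences, we may treat $D$ and the marks as deterministic in Lemma 6.1.

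We use the following classical facts ([17], and the corollary to Theorem 1.1 of [1]). Suppose that $D$ is deterministic, has entries in $[0,M]$, and has empirical law tending to $\rho$, with $M\in\operatorname{supp}\rho$. Then, in probability, the spectral distribution of $N^{-1}\mathcal WD\mathcal W^{\mathsf T}$ converges to $\nu$, and $\|H\|\to\lambda_+$.

The matrix $M_d^\circ$ differs from $0\oplus N^{-1}\mathcal WD\mathcal W^{\mathsf T}$ by a matrix of rank at most $2m=o(d)$. Together with (4.2), this proves the bulk assertion of Theorem 2.1.

**Lemma 6.1** (Compressed resolvent)**.** *Let $P$ be the projection onto a subspace of $\mathbb R^N$ that has dimension at most $m$ and is determined by the marks and weights. For each $z_*>\lambda_+$,*
$$\sup_{z\ge z_*}\Big\|P\Big[z(z-H)^{-1}-\big(I+s(z)D/c\big)^{-1}\Big]P\Big\|\xrightarrow{\ \mathbb P\ }0 .$$

*Proof.* Fix $z_0\in(\lambda_+,z_*)$. On the event $\|H\|\le z_0$, both terms are equicontinuous in $1/z\in[0,1/z_*]$. So it suffices to fix $z$.

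Choose a smooth compactly supported function $\chi$ equal to $z/(z-x)$ on $[0,z_0]$. Let $G=\mathcal WD^{1/2}/\sqrt N$. Then $\chi(H)$ is a diagonal block of the matrix obtained by applying the Lipschitz function $x\mapsto\chi(x^2)$ to $\left[\begin{smallmatrix}0&G\\G^{\mathsf T}&0\end{smallmatrix}\right]$. Hence, for each unit vector $u$, the map $\mathcal W\mapsto u^{\mathsf T}\chi(H)u$ is $C/\sqrt N$-Lipschitz in the Frobenius norm. Gaussian concentration and a net of size $9^m=e^{o(N)}$ give
$$\|P(\chi(H)-\mathbb E\chi(H))P\|\xrightarrow{\ \mathbb P\ }0 .$$

The law of $\mathcal W$ is invariant under sign changes of its columns, so $\mathbb E\chi(H)$ is diagonal. Put $M^{(i)}=N^{-1}\sum_{j\ne i}\bar T_jW_jW_j^{\mathsf T}$. When $\|H\|\le z_0$, the Schur complement formula gives
$$\chi(H)_{ii}=\big(1+\bar T_iN^{-1}W_i^{\mathsf T}(M^{(i)}-z)^{-1}W_i\big)^{-1}.$$
The matrix $M^{(i)}$ is independent of $W_i$, and the classical facts apply to it. So $N^{-1}W_i^{\mathsf T}(M^{(i)}-z)^{-1}W_i\to s(z)/c$ in probability, along any sequence of indices $i$. Since $1+s(z)M/c>0$ and $\chi$ is bounded, it follows that $\|\mathbb E\chi(H)-(I+s(z)D/c)^{-1}\|\to0$. $\square$

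Let $\Lambda$ be the $N\times\dim E$ matrix with rows $(\bar T_i/N)^{1/2}U_i^{\mathsf T}$. The nonzero eigenvalues of $M_d^\circ$ are those of $H+\Lambda\Lambda^{\mathsf T}$. For $z>\|H\|$, set
$$\mathcal K(z)=z\Lambda^{\mathsf T}(z-H)^{-1}\Lambda .$$
Conjugating $H+\Lambda\Lambda^{\mathsf T}-z$ by $(z-H)^{-1/2}$ and comparing inertia gives
$$\lambda_j(M_d^\circ)>z\quad\Longleftrightarrow\quad\lambda_j(\mathcal K(z))>z. \tag{6.1}$$

Define
$$\widehat F(z)=\Lambda^{\mathsf T}(I+s(z)D/c)^{-1}\Lambda=\frac1N\sum_ig_z(\bar T_i)U_iU_i^{\mathsf T}.$$
Then $\widehat F(z)\succeq\Lambda^{\mathsf T}\Lambda$. Lemma 6.1, applied to the range of $\Lambda$, therefore yields
$$(1-o_{\mathbb P}(1))\widehat F(z)\preceq\mathcal K(z)\preceq(1+o_{\mathbb P}(1))\widehat F(z),\qquad\text{uniformly in }z\ge z_*. \tag{6.2}$$
So far, any $\kappa\ge0$ is allowed.

*Proof of Theorem 2.1.* Now let $\kappa=0$. Fix $\epsilon>0$ and take $z_*=(1+\epsilon)\lambda_+$. All comparisons below are uniform in $j$ and in $z\ge z_*$.

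Put $F_E(z)=\mathbb E_+[g_z(\bar T)UU^{\mathsf T}]$. The ratio $g_z(t)/t$ is at least one and is uniformly continuous in $(1/z,t)\in[0,1/z_*]\times[0,M]$. We may therefore apply Proposition 5.2(i) on a finite grid of values of $1/z$. With (6.2), this gives
$$\lambda_j(\mathcal K(z))\simeq\lambda_j(F_E(z)).$$

Since $W$ is independent of $(\xi,U)$,
$$F^\circ(z):=\mathbb E_+[g_z(\bar T)Y^\circ Y^{\circ\mathsf T}]=F_E(z)\oplus\big(\mathbb E_+g_z(\bar T)\big)I_{E^\perp}.$$
Replacing $T$ by $\bar T$ changes $F_d(z)$ by $O(1/d)$. Replacing $Y$ by $Y^\circ$ then changes the square root of the quadratic form at any unit vector by $O(\sqrt\delta)$, by (2.5) and Minkowski's inequality. Hence $\lambda_j(F_d(z))\simeq\lambda_j(F^\circ(z))$.

By (2.3) and monotonicity, $\int g_{z_*}d\rho<z'$ for every $z'\in(\lambda_+,z_*]$. Thus $\mathbb E_+g_z(\bar T)\le\lambda_++o(1)$ uniformly. Combining these facts,
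$$\lambda_j(\mathcal K(z))\vee\lambda_+\simeq\lambda_j(F_d(z))\vee\lambda_+. \tag{6.3}$$

Take $z=(1+\epsilon)z_j$. Monotonicity of $F_d$ gives $\lambda_j(F_d(z))\le z_j$. By (6.3) and (6.1), $\lambda_j(M_d^\circ)\le(1+\epsilon)z_j$.

If $z_j\ge(1+\epsilon)^2\lambda_+$, take $z=z_j/(1+\epsilon)$. Then $\lambda_j(F_d(z))\ge z_j$, and so $\lambda_j(M_d^\circ)>z_j/(1+\epsilon)$. For all other $j$ we have $\lambda_+>z_j/(1+\epsilon)^2$.

These bounds hold for all $j$ simultaneously, with probability tending to one. Now use (4.2) and let $\epsilon\downarrow0$. $\square$

## 7. The critical scale

For a pure gate, $\widehat F(z)=g_z(1)\widehat\Sigma_1$, and $z/g_z(1)=\psi^{-1}(z)$. Also $\lambda_1(M_d^\circ)\ge\|H\|\to\lambda_+$. Equations (4.2), (6.1) and (6.2) therefore give, for each constant $x$,
$$\begin{aligned}\|\widehat\Sigma_1\|\le x+o_{\mathbb P}(1)&\ \Longrightarrow\ \lambda_1(M_d)\le\psi(x)+o_{\mathbb P}(1),\\ \|\widehat\Sigma_1\|\ge x-o_{\mathbb P}(1)&\ \Longrightarrow\ \lambda_1(M_d)\ge\psi(x)-o_{\mathbb P}(1).\end{aligned}\tag{7.1}$$
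The operator $\Sigma_1$ is the compression of $\Sigma$ to $E$. So Proposition 5.2(ii) proves Theorem 2.2(1). The rest of this section proves (2).

*The mark.* Put
$$r=\lfloor d/\log^3d\rfloor,\qquad t^2=\frac{2\kappa d}{\log d},\qquad\eta=\frac1{\log d},\qquad p=\frac{a-\eta^2/3}{t^2}.$$
Then $rp\to0$. Let $X_0\in\mathbb R^r$ equal each of the vectors $\pm te_j$ with probability $p/2$, and equal zero otherwise. Let $X$ be the sum of $X_0$ and an independent uniform point of $[-\eta,\eta]^r$. Then $\mathbb EX=0$ and $\mathbb EXX^{\mathsf T}=aI_r$.

The Lebesgue density of $X$ is at most $(2\eta)^{-r}$, and $\|X\|\le t+\eta\sqrt r$. Its density $f$ with respect to $\gamma_r$ is therefore at most $e^K$, where
$$K:=r\log\frac1{2\eta\varphi(0)}+\frac{(t+\eta\sqrt r)^2}2=(\kappa+o(1))\frac d{\log d}.$$

*The gate.* For $y\in\mathbb R^d$, measure the polar angle of $(y_{r+1},y_{r+2})$ in quarter turns, and let $u(y)$ be its fractional part. Under $\gamma_d$, this variable is uniform on $[0,1)$ and independent of $y_1,\dots,y_r$. Define
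$$h(y)=\mathbf 1\{u(y)<e^{-K}f(y_1,\dots,y_r)\}.$$
Then $\pi=e^{-K}$, and the first $r$ coordinates of an active sample have the law of $X$. The gate is invariant under quarter turns in the plane of $(y_{r+1},y_{r+2})$. It does not depend on the radius in that plane, nor on the remaining coordinates. Hence $\Sigma=aI_r\oplus I_{d-r}$.

*The outlier.* In Section 4, take $E_0$ to be the span of the first $r$ coordinates. Let $N_j$ count the active samples with $X_0=\pm te_j$, and put
$$\theta=N/t^2\sim\frac c{2\kappa}\log d .$$
Each $N_j$ is binomial with mean $(a+o(1))\theta$. Fix $x\in(a,\ell)$. Stirling's formula gives
$$\mathbb P\{N_j\ge x\theta\}\ge\mathbb P\{N_j=\lceil x\theta\rceil\}=d^{-cJ_a(x)/(2\kappa)+o(1)},$$
and $cJ_a(x)/(2\kappa)<1$.

Multinomial counts are negatively associated [9], so their joint distribution function is at most the product of the marginal ones. Since $r=d^{1-o(1)}$,
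$$\mathbb P\{\max_jN_j<x\theta\}\le\exp\big(-r\,\mathbb P\{N_1\ge x\theta\}\big)\to0 .$$
If $N_j\ge x\theta$, then $e_j^{\mathsf T}\widehat\Sigma_1e_j\ge N_j(t-\eta)^2/N\ge x-o(1)$. Letting $x\uparrow\ell$ gives $\|\widehat\Sigma_1\|\ge\ell-o_{\mathbb P}(1)$. Now (7.1) and part (1) prove Theorem 2.2(2). $\square$

## 8. The number of outliers

Here $\pi\to c/\phi>0$, so Theorem 2.1 applies.

*Upper bound.* Fix $z>\lambda_+$ and $q\ge1$. Suppose that $\lambda_{q+k_0}(F_d(z))>z$ for infinitely many $d$. For these $d$, the span of the top $q+k_0$ eigenvectors contains a $q$-dimensional subspace orthogonal to the means. Let $P$ be the projection onto it. Before conditioning on activity, $\|PY\|^2$ has law $\chi_q^2$. Therefore
$$qz<\mathbb E_+\big[g_z(T)\|PY\|^2\big]\le q\,\mathbb E_+g_z(T)+\big(\mathbb E_+g_z(T)^2\big)^{1/2}(v_q/\pi)^{1/2}.$$
Let $d\to\infty$ and use both parts of (2.3):
$$\frac q{|s(z)|}\le\Big(\frac{\phi v_q}c\int g_z^2\,d\rho\Big)^{1/2}<\frac{\sqrt{\phi v_q}}{|s(z)|}.$$
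Thus $q\le q_*(\phi)$. Since $z$ was arbitrary, $z_{q_*(\phi)+k_0+1}\to\lambda_+$. Theorem 2.1 gives the upper bound.

*Attainment.* Let $q=q_*(\phi)\ge1$, and put
$$\Theta=Y_1^2+\dots+Y_q^2-q,\qquad\pi=\mathbb P\{\Theta>0\},\qquad c=\phi\pi,$$
where $Y_1,\dots,Y_q$ denote coordinates of one sample. Choose $L$ so large that $v=\mathbb E(\Theta_+\wedge L)^2$ satisfies $q^2<\phi v$. Then choose $\beta$ with
$$q\pi/v<\beta<\pi\sqrt{\phi/v}.$$
Set $g=\beta(\Theta_+\wedge L)$ and $T=cg/(c+g)$. The law $\rho$ does not depend on $d$, and it has an atom at its maximum $M<c$.

We have $cT/(c-T)=g$ and $\mathbb E_+g^2=\beta^2v/\pi<c$, so $\mathsf z'(-1)>0$. The quantity $|y|ct/(c+yt)$ increases with $|y|$ on $[-1,0)$. Hence $\mathsf z'>0$ on that whole interval. By the characterization of the support in Section 2, the point
$$z=\mathsf z(-1)=1+\mathbb E_+g$$
exceeds $\lambda_+$ and satisfies $s(z)=-1$. In particular, $g_z(T)=g$.

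By rotation invariance, $F_d(z)$ acts on the first $q$ coordinates as the scalar
$$\mathbb E_+g+\frac1q\mathbb E_+[g\Theta]\ge\mathbb E_+g+\frac{\beta v}{q\pi}>z .$$
So $z_q\ge z>\lambda_+$ for all $d\ge q$. Theorem 2.1 completes the proof of Theorem 2.3. $\square$

## 9. Examples

**9.1. Linear regions of a ReLU network.** A fixed network of any depth with $L$ hidden units has at most $2^L$ activation patterns. The patterns of probability below $e^{-L}$ have total mass at most $(2/e)^L$. If $L=o(d/\log d)$, Theorem 2.1 applies to the region of every other pattern. For about $cd$ inputs drawn from such a region, the right outliers of the empirical second moment are given by $\psi(\lambda_j(\Sigma))$.

**9.2. First-layer curvature blocks.** Consider a scalar-output network at deterministic parameters. The Gauss–Newton block of a first-layer unit is a multiple of (2.1), where $h$ is the squared derivative of the output with respect to that unit's preactivation. In a wide deep network, $h$ generally depends on all input coordinates. If $h$ is bounded, (A1)–(A2) hold and $n/d\to\phi$, then the block has at most $q_*(\phi)+k$ right outliers, whatever the width and depth.

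**9.3. Arbitrary labels.** Let $\xi$ be any measurable function of $Z\sim\gamma_d$ with values in a fixed finite set $\Xi$. Theorem 2.4 applies with $K_*=\log|\Xi|$. Let $N/d\to c$ and fix $\epsilon>0$. Taking $\delta=\epsilon^2/4$ gives a subspace $E$ with
$$\dim E\le4\epsilon^{-2}\log|\Xi| .$$
By (2.6), with probability tending to one, the $d\times N$ data matrix lies within $\epsilon\sqrt N$, in operator norm, of a matrix whose $E^\perp$ block is Gaussian and independent of the labels and of the $E$ block. The labelled data are thus close to a multi-index model whose index dimension does not depend on $d$.

## AI assistance disclosure

This note was written by Claude, an AI model made by Anthropic. It has not been peer reviewed.
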